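\documentclass{article}
\usepackage{amsmath, amsthm, amssymb}

\title{XPL is highly undecidable: \\
  The values of fuzzy formulae over finite systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\diam}[1]{\langle #1 \rangle}
\newcommand{\kw}[1]{\mathsf{#1}}
\newcommand{\id}[1]{\mathit{#1}}
\newcommand{\W}{\mathbin{\kw{W}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathbb{N}}

\begin{document}
\maketitle

\begin{abstract}
XPL is a logic, based on the modal mu-calculus, for systems with
probabilistic, nondeterministic and branching behavior.  Gorlin and
Ramakrishnan showed that its model checking problem is undecidable,
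and gave an algorithm for a separable fragment.  We determine the
degree of undecidability over finite systems with rational
probabilities.  For one fixed formula, it is $\Sigma^1_1$-hard to tell
whether the optimal probability is $1$ or $0$.  This formula is the
conjunction of a safety formula and the separable formula
$\kw{AG}\,\kw{AF}\,\id{rec}$, and a CTL formula can be used instead.
The bound is tight: all of XPL model checking is Turing equivalent to
a $\Sigma^1_1$-complete set.  We also characterize the optimal
probabilities.  They are exactly the reals in $[0,1]$ with a
$\Sigma^1_1$ left cut, and our one formula attains them all.  Finally,
a formula can have optimal probability $1$ although every
hyperarithmetical scheduler satisfies it with probability $0$.
\end{abstract}

\section{Introduction}
Probabilistic versions of the $\mu$-calculus give a common language
for many verification problems.  In Generalized Probabilistic Logic
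(GPL)~\cite{gpl}, a system generates a random tree, and one asks for
the probability that this tree satisfies a \emph{fuzzy formula} of the
alternation-free $\mu$-calculus.  Gorlin and
Ramakrishnan~\cite{xpl,sepgpl} extended GPL to Probabilistic Labeled
Transition Systems (PLTSs), where a scheduler resolves internal
choices.  In their logic, XPL, the \emph{value} of a fuzzy formula is
the supremum of its probabilities over all schedulers.

They give a model checking algorithm for the \emph{separable}
formulae.  They also show that XPL is undecidable, since it encodes
termination of multi-exit Recursive Markov Decision Processes
(RMDPs)~\cite{rmdp}.  That reduction gives only a mild form of
undecidability.  The maximal termination probability is the supremum
of its finite-horizon approximations, so it can be computed from
below, and its threshold problems lie within the second level of the
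arithmetical hierarchy.  It is natural to ask whether XPL values in
general can be reached by some such limiting process.

In this paper, we show that they cannot, and we determine exactly
which numbers they are.  All systems considered are finite and have
rational probabilities.

\medskip
\noindent
\textbf{Contributions and Significance:}\quad We construct a single
fuzzy formula
\[
  \Psi = \kw{AG}\,\kw{AF}\,\id{rec} \land \psi_{\id{safe}},
\]
where $\psi_{\id{safe}}$ has only greatest fixed points, and neither
conjunct contains a probabilistic quantifier.  We prove the following
(see Sect.~\ref{sec:mc}).
\begin{itemize}
\item It is $\Sigma^1_1$-hard to distinguish PLTSs in which $\Psi$ has
  value $1$ from those in which it has value $0$.  The same holds for
  a fixed CTL formula.  XPL model checking as a whole is Turing
  equivalent to a $\Sigma^1_1$-complete set.
\item A real $r \in [0,1]$ is the value of an XPL formula if and only
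  if the set of rationals below $r$ is $\Sigma^1_1$.  Every such $r$
  is a value of $\Psi$.
\item In some PLTS, $\Psi$ has value $1$, but has probability $0$
  under every hyperarithmetical scheduler.
\end{itemize}
The nesting of fixed points in $\Psi$ is necessary.  For formulae with
no least fixed point inside a greatest one, and no inner probabilistic
quantifier, deciding whether the value exceeds a threshold is in
$\Sigma^0_2$.

The proof simulates recurrent runs of a counter machine.  The obstacle
is that a scheduler need only approach the supremum.  If an error at
step $k$ is punished by an amount that tends to $0$ with $k$, the
scheduler can behave well for a long time and then cheat.  This does
no harm when simulating halting, but it defeats a simulation of
recurrence.  We use branching to \emph{amplify errors on their way to
  the root}.  Each configuration has many copies of its successor as
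children, and a statistical test forces the children's defects to be
much smaller, on average, than their parent's.  Along a suitable
branch, the defects then decay faster than any real error allows (see
Sects.~\ref{sec:enc} and~\ref{sec:val}).  We compare this with earlier
work in Sect.~\ref{sec:concl}.

\section{Preliminaries}

\subsection{Probabilistic Labeled Transition Systems}
We follow~\cite{xpl}.  A PLTS $L$ has a set of states, each labeled by
propositions, and a set $Act$ of actions.  For each state and action,
it offers finitely many distributions over target states.  If it
offers none, the action is absent at that state.  A state with no
actions is \emph{terminal}.  A \emph{scheduler} $\gamma$ selects an
offered distribution, given the action and the path from the initial
state.

A scheduler and an initial state generate a random tree, the
\emph{outcome}.  Every node has one child for each action present at
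its state.  The state of that child is drawn, independently, from the
distribution that $\gamma$ selects.  Note that a scheduler sees the
ancestors of a node, but not the other branches.

\subsection{XPL Syntax and Semantics}
With $\mathord{\bowtie} \in \{>,\geq,<,\leq\}$ and rational $p$, the
state formulae $\phi$ and fuzzy formulae $\psi$ are:
\[
\begin{array}{l}
  \phi ::= A \mid \neg A \mid \phi\land\phi \mid \phi\lor\phi \mid
  \kw{Pr}_{\bowtie p}\psi \\
  \psi ::= \phi \mid X \mid \psi\land\psi \mid \psi\lor\psi \mid
  \diam{a}\psi \mid [a]\psi \mid \mu X.\psi \mid \nu X.\psi
\end{array}
\]
Variables must be guarded by modalities, and the argument of $\kw{Pr}$
must be closed.  Formulae must be \emph{alternation-free}: no
$\mu$-subformula has a free variable bound by a $\nu$, and vice versa.
Fuzzy formulae have their usual meaning on outcomes.  Since a node has
at most one $a$-child, $\land$, $\lor$, $\diam{a}$ and $[a]$ commute
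with increasing unions and decreasing intersections, and fixed points
are reached in $\omega$ steps.  Exchanging all operators and literals
with their duals gives the negation $\kw{neg}(\psi)$.

We write $\PP^\gamma_s(\psi)$ for the probability that the outcome
from $s$ satisfies $\psi$.  The \emph{value} of $\psi$ is
$\kw{Pr}_{L,s}(\psi) = \sup_\gamma \PP^\gamma_s(\psi)$, and $s
\models_L \kw{Pr}_{\bowtie p}\psi$ iff $\kw{Pr}_{L,s}(\psi) \bowtie
p$.  A fuzzy formula is \emph{plain} if it is closed and does not
contain $\kw{Pr}$.

Let $[-]\psi = \bigwedge_{a \in Act}[a]\psi$, and put
\[
  \kw{AG}\,\psi = \nu X.\psi\land[-]X, \qquad
  \kw{AF}\,\psi = \mu X.\psi\lor[-]X.
\]
By K\"onig's lemma, $\kw{AG}\,\kw{AF}\,\id{rec}$ says that every
infinite path visits $\id{rec}$ infinitely often.  Apart from the
proposition $\id{rec}$, this formula is conjunctive, so it is
separable in the sense of~\cite[Sect.~3.3]{xpl}.  Our proofs do not
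use separability.

\subsection{Counter Machines}
A set of integers is $\Sigma^1_1$ if it is defined by an arithmetical
formula preceded by one existential quantifier over functions.  We use
the following classical facts~\cite[Chap.~16]{rogers}.
\begin{itemize}
\item The class $\Sigma^1_1$ is closed under number quantifiers.  The
  hyperarithmetical sets are the $\Sigma^1_1$ sets whose complements
  are $\Sigma^1_1$.  They are closed under arithmetical definability.
\item For each $\Sigma^1_1$ set $A$, there are uniformly computable
  trees $T_q \subseteq \NN^*$ such that $q \in A$ iff $T_q$ has an
  infinite branch.
\item Some computable tree has infinite branches, but no
  hyperarithmetical one.
\end{itemize}
The \emph{left cut} of a real $r$ is $\{q \in \mathbb{Q} \mid q < r\}$.

\begin{definition}[Machine]
  Let $\theta \in (0,\frac14]$ be rational.  A
  \emph{$\theta$-machine} has a finite set $\Delta$ of instructions,
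  some of which are \emph{marked}.  Each $\tau \in \Delta$ has:
  \begin{itemize}
  \item for each counter $i \in \{1,2\}$, a guard, ``$=0$'' or
    ``$>0$'', and an update $\delta_i(\tau) \in \{-1,0,1\}$, which is
    nonnegative if the guard is ``$=0$'';
  \item a nonempty set $\id{next}(\tau) \subseteq \Delta$;
  \item a rational reward $o(\tau) \in [2\theta,1]$.
  \end{itemize}
  There is also a nonempty set $\Delta_0$ of initial instructions, all
  of whose guards are ``$=0$''.

  A \emph{run} is an infinite sequence $(\tau_k,c_k) \in \Delta \times
  \NN^2$ such that $\tau_0 \in \Delta_0$, $c_k$ satisfies the guards
  of $\tau_k$, $\tau_{k+1} \in \id{next}(\tau_k)$, and $c_{k+1} = c_k
  + \delta(\tau_k)$.  It is \emph{recurrent} if infinitely many
  $\tau_k$ are marked.
\end{definition}

Let $h(\tau) = \frac12$ if $\tau$ is marked, and $h(\tau) = 0$
otherwise.  The \emph{payoff} of a recurrent run is
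\begin{equation}\label{eqn:payoff}
  \sum_{k \geq 0} h(\tau_k)\,o(\tau_k) \prod_{i<k}\big(1-h(\tau_i)\big).
\end{equation}
Thus the $j$th marked step has weight $2^{-j}$, and the payoff lies in
$[2\theta,1]$.  Part~(a) of the next lemma is the standard argument
for the hardness of recurrence~\cite{hps,ah}.

\begin{lemma}[Machines]\label{lem:mach}
  \
  \begin{enumerate}
  \item[(a)] From an index of a computable tree $T$, one can compute a
    $\frac14$-machine, with all rewards $1$, that has a recurrent run
    iff $T$ has an infinite branch.  Every recurrent run computes such
    a branch.
  \item[(b)] If $r \in (2\theta,1]$ has a $\Sigma^1_1$ left cut, then
    some $\theta$-machine has recurrent runs, and the supremum of
    their payoffs is $r$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Two counters can simulate any program with finite nondeterministic
  choice~\cite{minsky}, so we describe programs.  For (a), start with
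  the empty sequence and repeat the following.  Guess a number, in a
  loop of unmarked instructions, and append it to the sequence.  If
  the result is in $T$, execute a marked instruction.  Otherwise, loop
  forever on unmarked instructions.

  For (b), write $r = 2\theta + (1-2\theta)r'$.  The set $A$ of dyadic
  rationals in $[0,r')$ is $\Sigma^1_1$ and has supremum $r'$.  The
  machine guesses a dyadic $q \in [0,1)$, and then runs the program of
  (a) for $T_q$.  Its $j$th marked step uses an instruction with
  reward $1$ if the $j$th binary digit of $q$ is $1$, and with reward
  $2\theta$ otherwise.  The payoffs of the recurrent runs are the
  numbers $2\theta + (1-2\theta)q$ with $q \in A$.
\end{proof}

\section{Encoding Counter Machines}\label{sec:enc}
Fix a $\theta$-machine $M$, and let $\kappa = \theta^3/2000$.  We
define a PLTS $L_M$, and a formula $\Psi$ that depends on neither $M$
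nor $\theta$.

\subsection{Translating Machines to PLTSs}
The actions are $\kw{d}$ (down), $\kw{n}$ (next), $\kw{t}_1$,
$\kw{t}_2$, $\kw{t}_3$ (tallies) and $\kw{z}$ (draw).

\begin{definition}[Translated machine]
  Let $E$ range over $\Delta_0$ and the sets $\id{next}(\tau)$.  The
  states of $L_M$ are the \emph{hubs} $H_0$ and $H_\tau$, the
  \emph{blocks} $B_E$, the \emph{cells} $C_{E,\tau}$ with $\tau \in
  E$, a state $\id{Tal}$, a terminal state $\id{Nil}$, and finitely
  many terminal \emph{draw states}.  The initial state is $H_0$.

  Table~\ref{tab:plts} gives the transitions on actions other than
  $\kw{z}$.  Where it lists several targets, the scheduler chooses
  one, which is then entered with probability $1$.  The proposition
  $\id{hub}$ holds at the hubs, $\id{init}$ at $H_0$, $\id{nil}$ at
  $\id{Nil}$, and $\id{rec}$ at the hubs $H_\tau$ with $\tau$ marked.

  The action $\kw{z}$ is present at blocks, at cells and at
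  $\id{Tal}$.  It leads to a random draw state, whose label records
  the following independent random variables as propositions:
  \begin{itemize}
  \item from a block, a bit $g$, true with probability $\theta$;
  \item from $\id{Tal}$, two fair bits $b$ and $b'$;
  \item from $C_{E,\tau}$, four fair bits $m,m',e,e'$; three bits
    $y,h,o$, true with probabilities $\kappa,h(\tau),o(\tau)$; and an
    index $J \in \{0,\dots,7\}$, whose distribution is given after
    Definition~\ref{def:cost}.
  \end{itemize}
\end{definition}

\begin{table}[ht]
  \caption{Transitions of $L_M$ other than draws}\label{tab:plts}
  \vspace{0.1in}
  \centering
  \begin{tabular}{lll}
    \hline
    State & Action & Possible targets \\ \hline
    $H_0$ & $\kw{d}$ & $B_{\Delta_0}$ \\
    $H_\tau$ & $\kw{d}$ & $B_{\id{next}(\tau)}$ \\
    $B_E$ & $\kw{d}$ & $C_{E,\tau}$ for $\tau \in E$ \\
          & $\kw{n}$ & $B_E$, $\id{Nil}$ \\
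    $C_{E,\tau}$ & $\kw{d}$ & $H_\tau$ \\
          & $\kw{n}$ & $C_{E,\tau'}$ for $\tau' \in E$, $\id{Nil}$ \\
          & $\kw{t}_i$, $i=1,2$ & $\id{Nil}$ if guard $i$ of $\tau$ is
            ``$=0$'', else $\id{Tal}$ \\
          & $\kw{t}_3$ & $\id{Tal}$ \\
    $\id{Tal}$ & $\kw{n}$ & $\id{Tal}$, $\id{Nil}$ \\ \hline
  \end{tabular}
\end{table}

The draws are the only source of randomness, and they occur at leaves.
Hence a scheduler never sees a draw before making a choice.  It simply
fixes a tree that obeys Table~\ref{tab:plts}, its \emph{skeleton}, and
the outcome is the skeleton with independent draws attached.  Every
tree obeying the table is a skeleton.  From now on, hubs, blocks and
cells are nodes of the skeleton, and $\PP_v(\psi)$ is the probability
that $\psi$ holds at node $v$.

The truth of $\kw{AG}\,\kw{AF}\,\id{rec}$ depends only on the
skeleton, which we call \emph{live} if the formula holds.  For the
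rest of this section, fix a live skeleton.  It has no infinite
$\kw{n}$-path, so its structure is as follows.
\begin{itemize}
\item A hub has a finite nonempty list of blocks, and each block has a
  finite nonempty list of cells.  These cells are the \emph{children}
  of the hub.
\item A cell $v$ has an instruction $\tau_v$ and a hub $H(v)$.  The
  children of $H(v)$ are also called the children of $v$.  The
  children of the root have \emph{level} $0$, and the children of a
  cell of level $k$ have level $k+1$.
\item A cell $v$ has three lists of $\id{Tal}$ nodes, its
  \emph{tallies}, of lengths $c_1(v)$, $c_2(v)$ and $c_3(v) \geq 1$.
  The \emph{counters} $c_1(v),c_2(v)$ satisfy the guards of $\tau_v$.
\end{itemize}
Let $x_i(v) = 2^{-c_i(v)}$.  We call $\eta(v) = x_3(v)$ the
\emph{slack} of $v$.  A child $w$ of $v$ is \emph{correct} if $c_i(w)
= c_i(v) + \delta_i(\tau_v)$ for $i = 1,2$.

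\begin{definition}[Cost]\label{def:cost}
  For a child $w$ of a cell $v$, with $\rho_i =
  2^{-\delta_i(\tau_v)}$, let
  \[
    \id{cost}(v,w) = \frac{1}{20}\Big(\eta(w) +
    \sum_{i=1,2}\big(x_i(w) - \rho_i\,x_i(v)\big)^2\Big).
  \]
\end{definition}
The cost lies in $[0,1]$, and equals $\eta(w)/20$ if $w$ is correct.
It expands into seven terms, listed in Table~\ref{tab:terms}, which we
number $1,\dots,7$.  As $\rho_i \leq 2$, the absolute values of their
coefficients sum to at most $19/20$.  In the draw at $v$, the
probability of $J = j$ is the absolute value of the $j$th coefficient,
and $J = 0$ takes the remaining probability.

\begin{table}[ht]
  \caption{Terms of the cost, for $i=1,2$, and the formulae that
    sample them}\label{tab:terms}
  \vspace{0.1in}
  \centering
  \begin{tabular}{llll}
    \hline
    Coefficient & Monomial & $\alpha_j$ (at $v$) & $\beta_j$ (at $w$)
    \\ \hline
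    $1/20$ & $x_i(w)^2$ & $\kw{tt}$ & $\chi_i\land\chi_i'$ \\
    $-2\rho_i/20$ & $x_i(v)\,x_i(w)$ & $\chi_i$ & $\chi_i$ \\
    $\rho_i^2/20$ & $x_i(v)^2$ & $\chi_i\land\chi_i'$ & $\kw{tt}$ \\
    $1/20$ & $\eta(w)$ & $\kw{tt}$ & $\chi_3'$ \\ \hline
  \end{tabular}
\end{table}

\subsection{The Formula}
Inside formulae, a bit such as $m$ abbreviates $\diam{\kw{z}}m$, and
likewise for $J=j$.  We scan lists with the operator
\[
  \beta \W \alpha = \nu Y.\alpha \lor (\beta \land \diam{\kw{n}}Y).
\]
For a closed formula $\psi$ whose fixed points only scan lists, let
$\overline{\psi}$ be $\kw{neg}(\psi)$ with every $\mu$ replaced by
$\nu$.  On a finite list, such a fixed point equation has a unique
solution, by induction from the end of the list.  So on live
skeletons, $\overline{\psi}$ is the negation of $\psi$.

We first define
\begin{align*}
  \kw{All}(\psi) &= \psi \W \id{nil}, &
  \kw{One}_m(\psi) &= \overline{m} \W
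     \big(m \land \psi \land \diam{\kw{n}}\kw{All}(\overline{m})\big), \\
  \chi_i &= \diam{\kw{t}_i}\kw{All}(b), &
  \chi_i' &= \diam{\kw{t}_i}\kw{All}(b').
\end{align*}
The formula $\kw{One}_m(\psi)$ says that exactly one cell of the list
has the bit $m$, and that this cell satisfies $\psi$.  At a cell $v$,
the six formulae $\chi_i,\chi_i'$ are independent, and $\chi_i$ and
$\chi_i'$ have probability $x_i(v)$.  So the $j$th monomial in
Table~\ref{tab:terms} is $\PP_v(\alpha_j)\,\PP_w(\beta_j)$.

Next, we let a hub select one of its children at random:
\begin{align*}
  S &= e \lor (y \land \chi_3) && \text{(at a cell)} \\
  \kw{Stop}(\psi) &= g \land
     \diam{\kw{d}}\big(\kw{All}(S) \land \kw{One}_m(\psi)\big)
     && \text{(at a block)} \\
  \kw{Sel}(\psi) &= \diam{\kw{d}}\big(\,\overline{\kw{Stop}(\kw{tt})}
     \W \kw{Stop}(\psi)\big) && \text{(at a hub)}
\end{align*}
A block \emph{stops} if it satisfies $\kw{Stop}(\kw{tt})$.  The
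\emph{selected} child is the cell with the bit $m$ in the first block
that stops, if any block does.  Then $\kw{Sel}(\psi)$ says that a
selected child exists and satisfies $\psi$.

Let $F^+$ and $F^-$ be the disjunctions of the formulae
\[
  (J=j) \land \alpha_j \land \diam{\kw{d}}\kw{Sel}(\beta_j)
\]
over the terms with positive and with negative coefficients,
respectively.  The signs do not depend on the machine.  The test at a
hub is a race between stopping and raising an alarm:
\begin{align*}
  F &= F^+ \lor \big(e' \land \overline{F^-}\big) && \text{(at a cell)} \\
  \kw{Alarm} &= \diam{\kw{d}}\big(\kw{All}(F) \land
     \kw{One}_{m'}(\kw{tt})\big) && \text{(at a block)} \\
  \kw{Pass}(\psi) &= \diam{\kw{d}}\Big(\big(\,
     \overline{\kw{Stop}(\kw{tt})} \land \overline{\kw{Alarm}}\,\big)
     \W \kw{Stop}(\psi)\Big) && \text{(at a hub)}
\end{align*}
Thus $\kw{Pass}(\psi)$ holds iff $\kw{Sel}(\psi)$ holds and no block
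before the first stopping block satisfies $\kw{Alarm}$.  The selection
ignores alarms, so these definitions are not circular.

\begin{definition}[The formula $\Psi$]
  Let $\Psi = \kw{AG}\,\kw{AF}\,\id{rec} \land \psi_{\id{safe}}$, where
  \begin{align*}
    \kw{Pay} &= \nu X.(h \land o) \lor \big(\overline{h} \land
      \diam{\kw{d}}\kw{Pass}(X)\big), \\
    \psi_{\id{safe}} &= \kw{AG}\big(\neg\id{hub} \lor
      \kw{Pass}(\kw{tt})\big) \land \kw{AG}\big(\neg\id{init} \lor
      \kw{Pass}(\overline{\chi_3'} \land \kw{Pay})\big).
  \end{align*}
\end{definition}
All variables are guarded, and $\psi_{\id{safe}}$ has only greatest
fixed points.  The one least fixed point, $\kw{AF}\,\id{rec}$, is
closed.  So $\Psi$ is a plain, alternation-free fuzzy formula.

\subsection{Probabilities of the Subformulae}
Call a formula \emph{admissible} if its truth at a cell $w$ is
determined by the bits $h,o$ at $w$, the draws on the first two
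tallies of $w$, the bits $b'$ on its third tally, and the draws below
$H(w)$.  The formulae $\beta_j$, $\kw{Pay}$ and $\overline{\chi_3'}
\land \kw{Pay}$ are admissible.

\begin{definition}[Defect]
  Let $q(w)$ be the probability that the cell $w$ is selected by the
  hub whose child it is.  The \emph{defect} of a cell $v$ is
  \[
    D(v) = \sum_{w \text{ child of } v} q(w)\,\id{cost}(v,w) \in [0,1].
  \]
\end{definition}

\begin{lemma}[Local probabilities]\label{lem:local}
  Let $H$ be a hub with blocks $B_1,\dots,B_N$, where $B_j$ has
  $\ell_j$ cells.  The events that $B_j$ stops and that $B_j$
  satisfies $\kw{Alarm}$ are independent, with probabilities
  \[
    s_j = \theta\,\ell_j 2^{-\ell_j} \prod_{w \in B_j}
      \frac{1+\kappa\eta(w)}{2},
    \qquad
    a_j = \ell_j 2^{-\ell_j} \prod_{w \in B_j} \frac{1+D(w)}{2}.
  \]
  For $w \in B_j$, we have $q(w) = (s_j/\ell_j)\prod_{i<j}(1-s_i)$.
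  With $R_j = \prod_{i<j}(1-s_i)(1-a_i)$, every admissible $\psi$
  satisfies
  \begin{equation}\label{eqn:pass}
    \PP_H(\kw{Pass}(\psi)) = \sum_{j=1}^N \frac{R_j s_j}{\ell_j}
      \sum_{w \in B_j} \PP_w(\psi).
  \end{equation}
\end{lemma}
\begin{proof}
  We have $\PP_w(S) = (1+\kappa\eta(w))/2$.  Stopping depends only on
  the bit $g$ of the block, the bits $e,y,m$ of its cells, and the
  bits $b$ on their third tallies.  This gives $s_j$.  Given that the
  block stops, its cell with the bit $m$ is uniformly distributed.
  Different blocks use disjoint draws, which gives $q(w)$.  An
  admissible formula at $w$ uses none of the bits on which the
  selection depends.  Hence, at every hub, $\kw{Sel}(\psi)$ has
  probability $\sum_w q(w)\PP_w(\psi)$.

  At a cell $v$, the events $J=j$, $\alpha_j$ and
  $\diam{\kw{d}}\kw{Sel}(\beta_j)$ are independent.  Summing over
  Table~\ref{tab:terms}, we get $\PP_v(F^+) - \PP_v(F^-) = D(v)$.  The
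  events $F^+$ and $F^-$ are disjoint, and are independent of $e'$.
  So
  \[
    \PP_v(F) = \PP_v(F^+) + \tfrac12\big(1-\PP_v(F^+)-\PP_v(F^-)\big)
    = \frac{1+D(v)}{2}.
  \]
  The event $F$ at $v$ depends only on $J$ and $e'$ at $v$, the first
  two tallies of $v$, and the draws below $H(v)$.  These, and the bits
  $m'$, are separate for different cells of a block, and separate from
  the bits on which stopping depends.  This gives $a_j$ and the stated
  independence.

  Finally, $\kw{Pass}(\psi)$ is a disjoint union, over $j$ and $w \in
  B_j$, of intersections of three independent events: no earlier block
  stops or satisfies $\kw{Alarm}$; $B_j$ stops with the bit $m$ at
  $w$; and $\psi$ holds at $w$.  This gives (\ref{eqn:pass}).
\end{proof}

\section{The Value of the Encoding}\label{sec:val}
We now show that the value of $\Psi$ is the best payoff of a recurrent
run, if there is one.  The first lemma says that a hub which often
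passes its test has children whose defects are small compared with
their slacks.  It allows the blocks and cells to be all different.

\begin{lemma}[Race]\label{lem:race}
  Let $H$ be a hub of a live skeleton, with $\PP_H(\kw{Pass}(\kw{tt}))
  \geq 2\theta$.  There is a probability distribution $\lambda$ on the
  children $w$ of $H$ such that:
  \begin{enumerate}
  \item[(a)] $\lambda(w) \leq q(w)/\theta$ for all $w$;
  \item[(b)] $\EE_\lambda[D] \leq 2\kappa\,\EE_\lambda[\eta]$;
  \item[(c)] $\PP_H(\kw{Pass}(\psi)) \leq \max\big(\theta,
    \EE_\lambda[\PP_w(\psi)]\big)$ for every admissible $\psi$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Use the notation of Lemma~\ref{lem:local}.  Call $B_j$ \emph{good}
  if $s_j > \theta a_j$, and \emph{bad} otherwise.  Let $P =
  \sum_{\text{good}} R_j s_j$.  We have $R_j - R_{j+1} \geq R_j
  \max(s_j,a_j)$, and these differences sum to at most $1$.  Hence $P
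  + \sum_{\text{bad}} R_j a_j \leq 1$, and
  \begin{equation}\label{eqn:bad}
    \sum_{\text{bad}} R_j s_j \leq \theta(1-P).
  \end{equation}
  By (\ref{eqn:pass}), $2\theta \leq P + \theta(1-P)$, so $P \geq
  \theta$.  Let $\lambda(w) = R_j s_j/(\ell_j P)$ if $w$ lies in a
  good block $B_j$, and $\lambda(w) = 0$ otherwise.  Then (a) holds,
  because $R_j \leq \prod_{i<j}(1-s_i)$.

  In a good block, $\prod_w (1+D(w)) < \prod_w (1+\kappa\eta(w))$.
  Take logarithms, and use $t/2 \leq \ln(1+t) \leq t$ for $t \in
  [0,1]$.  This gives $\sum_w D(w) \leq 2\kappa\sum_w \eta(w)$.  As
  $\lambda$ is constant on each block, (b) follows.

  By (\ref{eqn:pass}) and (\ref{eqn:bad}), $\PP_H(\kw{Pass}(\psi))
  \leq P\,\EE_\lambda[\PP_w(\psi)] + (1-P)\theta$, which gives (c).
\end{proof}

For a cell $v$, let $V(v) = \PP_v(\kw{Pay})$.  Unfolding the fixed
point gives
\begin{equation}\label{eqn:pay}
  V(v) = h(\tau_v)\,o(\tau_v) +
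  \big(1-h(\tau_v)\big)\,\PP_{H(v)}(\kw{Pass}(\kw{Pay})).
\end{equation}
For $v$ of level $k$, we define a potential $\Phi(v)$ by
\[
  U(v) = \max(\theta,V(v)), \qquad
  K_k = 1000\cdot 4^k/\theta^2, \qquad
  \Phi(v) = U(v) - K_k D(v).
\]
Note that $2\kappa K_0 = \theta$.  A positive potential at level $k$
forces the defect to be below $1/K_k$.

\begin{lemma}[Descent]\label{lem:desc}
  In a live skeleton, let $v$ be a cell of level $k$ whose counters
  are at most $k$.  Suppose that $\Phi(v) > 0$ and
  $\PP_{H(v)}(\kw{Pass}(\kw{tt})) \geq 2\theta$.  Then $v$ has a
  correct child $w$ with $\Phi(w) > 0$ and
  \begin{equation}\label{eqn:desc}
    \Phi(v) \leq h(\tau_v)\,o(\tau_v) + \big(1-h(\tau_v)\big)\Phi(w).
  \end{equation}
\end{lemma}
\begin{proof}
  Take $\lambda$ from Lemma~\ref{lem:race} for $H(v)$.  Let $I(w) = 0$
  if $w$ is correct, and $I(w) = 1$ otherwise.  If $I(w) = 1$, then
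  for some $i$, the number $c_i(w)$ differs from $c = c_i(v) +
  \delta_i(\tau_v) \leq k+1$.  Then $|x_i(w) - 2^{-c}| \geq 2^{-c-1}
  \geq 2^{-k-2}$.  So for every child $w$,
  \[
    I(w) \leq 320\cdot 4^k\,\id{cost}(v,w), \qquad
    \eta(w) \leq 20\,\id{cost}(v,w).
  \]
  Lemma~\ref{lem:race}(a) gives $\EE_\lambda[\id{cost}(v,\cdot)] \leq
  D(v)/\theta$.  Together with Lemma~\ref{lem:race}(b), we get
  \begin{align*}
    \EE_\lambda[K_{k+1}D + I]
    &\leq (40\kappa K_{k+1} + 320\cdot 4^k)\,D(v)/\theta \\
    &= (80\theta + 320)\,4^k D(v)/\theta
    \;\leq\; \tfrac{\theta}{2} K_k D(v).
  \end{align*}
  Hence some child $w$ satisfies
  \begin{equation}\label{eqn:choice}
    \Phi(w) - I(w) \geq \EE_\lambda[U] - \tfrac{\theta}{2}K_k D(v).
  \end{equation}
  Since $\Phi(v) > 0$, we have $K_k D(v) < 1$.  As $U \geq \theta$,
  the right side of (\ref{eqn:choice}) is positive.  Since $\Phi(w)
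  \leq 1$, it follows that $I(w) = 0$ and $\Phi(w) > 0$.

  Abbreviate $h(\tau_v)$ and $o(\tau_v)$ to $h$ and $o$.  By
  (\ref{eqn:pay}) and Lemma~\ref{lem:race}(c), $V(v) \leq ho +
  (1-h)\EE_\lambda[U]$.  The right side is at least $\theta$, so it
  also bounds $U(v)$.  Using (\ref{eqn:choice}),
  \[
    \Phi(v) \leq ho + (1-h)\big(\EE_\lambda[U] - K_k D(v)\big)
    \leq ho + (1-h)\Phi(w). \qedhere
  \]
\end{proof}

\begin{lemma}[Soundness]\label{lem:sound}
  If $p = \PP^\gamma_{H_0}(\Psi) \geq 2\theta$, then $M$ has a
  recurrent run with payoff at least $p$.
\end{lemma}
\begin{proof}
  As $p > 0$, the skeleton is live.  The formula $\Psi$ implies
  $\kw{Pass}(\kw{tt})$ at every hub, so every hub satisfies the
  hypothesis of Lemma~\ref{lem:race}.  Take $\lambda$ for the root.
  There, $\Psi$ implies $\kw{Pass}(\overline{\chi_3'} \land
  \kw{Pay})$.  At any cell, $\chi_3'$ and $\kw{Pay}$ are independent.
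  Since $p > \theta$, parts (c) and (b) of that lemma give
  \[
    p \leq \EE_\lambda[(1-\eta)V] \leq \EE_\lambda[U - \theta\eta]
    \leq \EE_\lambda[U - K_0 D].
  \]
  So some cell $w_0$ of level $0$ has $\Phi(w_0) \geq p$.  Its
  instruction is initial, so its counters are $0$.  Apply
  Lemma~\ref{lem:desc} repeatedly to get cells $w_0,w_1,\dots$, each a
  correct child of the previous one.  Correctness keeps the counters
  of $w_k$ at most $k$, as that lemma requires.

  The instructions and counters of these cells form a run.  The hubs
  on the infinite path through the cells are the root and the
  $H(w_k)$.  By liveness, infinitely many satisfy $\id{rec}$, so the
  run is recurrent.  Iterating (\ref{eqn:desc}) $n$ times bounds $p$
  by the first $n$ terms of (\ref{eqn:payoff}) plus
  $\prod_{k<n}(1-h(\tau_{w_k}))$.  This product tends to $0$.
\end{proof}

\begin{lemma}[Completeness]\label{lem:compl}
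  If $M$ has a recurrent run with payoff $r$, then
  $\kw{Pr}_{L_M,H_0}(\Psi) \geq r$.
\end{lemma}
\begin{proof}
  Let the run be $(\tau_k,c_k)$, and let $\epsilon > 0$.  Choose
  $\eta_k \in \{\frac12,\frac14,\dots\}$ with $\eta_0 \leq \epsilon$
  and $\eta_{k+1} < \kappa\eta_k$.  We build a skeleton in which every
  cell of level $k$ has instruction $\tau_k$, counters $c_k$ and slack
  $\eta_k$.  Every hub whose children have level $k$ gets $N_k$ blocks
  of $\ell_k$ cells each.  There are $n_k = \prod_{i<k} N_i\ell_i$
  such hubs.  An infinite path meets a hub at every level, so the
  skeleton is live.

  All children are correct.  So every cell of level $k$ has defect at
  most $\eta_{k+1}$, however the $N_i$ and $\ell_i$ are chosen.  Let
  $s$ and $a$ be the probabilities of Lemma~\ref{lem:local} for a
  block of cells of level $k$.  The test at its hub fails only if no
  block stops, or if some block satisfies $\kw{Alarm}$ and no earlier
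  block stops.  Hence the probability $\epsilon_k$ of failure
  satisfies
  \[
    \epsilon_k \leq (1-s)^{N_k} + \frac{a}{s}
    \leq (1-s)^{N_k} + \frac1\theta
    \left(\frac{1+\eta_{k+1}}{1+\kappa\eta_k}\right)^{\ell_k}.
  \]
  The ratio in parentheses is below $1$, and $s > 0$ depends only on
  $\ell_k$ and $\eta_k$.  For $k = 0,1,\dots$ in turn, we can
  therefore choose $\ell_k$, and then $N_k$, so that $\epsilon_k \leq
  \epsilon\,2^{-k-1}/n_k$.  By the union bound, the first conjunct of
  $\psi_{\id{safe}}$ fails with probability at most $\epsilon$.

  All cells of level $k$ have the same $V$, say $V_k$.  By
  (\ref{eqn:pass}) and (\ref{eqn:pay}),
  \[
    V_k = h(\tau_k)\,o(\tau_k) + (1-h(\tau_k))(1-\epsilon_{k+1})V_{k+1}.
  \]
  Iterating gives $V_0 \geq r - \sum_k \epsilon_k \geq r - \epsilon$.
  The second conjunct of $\psi_{\id{safe}}$ has probability
  $(1-\epsilon_0)(1-\eta_0)V_0 \geq r - 3\epsilon$.  So $\Psi$ has
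  probability at least $r - 4\epsilon$.
\end{proof}

Payoffs are at least $2\theta$, so the last two lemmas give:

\begin{theorem}[Correctness]\label{thm:sim}
  If a $\theta$-machine $M$ has recurrent runs, then
  $\kw{Pr}_{L_M,H_0}(\Psi)$ is the supremum of their payoffs.
  Otherwise, $\PP^\gamma_{H_0}(\Psi) < 2\theta$ for every scheduler
  $\gamma$.
\end{theorem}

\section{Model Checking XPL Formulae}\label{sec:mc}

\subsection{Upper Bounds}
\begin{lemma}[Unrolling]\label{lem:unroll}
  From a plain formula $\psi$, one can compute a number $k$ and a
  computable family of fixed-point-free formulae
  $\psi[n_1,\dots,n_k]$ such that, for all $L$, $s$ and $\gamma$,
  \[
    \PP^\gamma_s(\psi) = \lim_{n_1}\cdots\lim_{n_k}
    \PP^\gamma_s(\psi[n_1,\dots,n_k]).
  \]
\end{lemma}
\begin{proof}
  We prove the corresponding identity for the truth values at each
  outcome.  The lemma then follows by dominated convergence.  We use
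  induction on the number of binders.

  Suppose that some outermost binder is a $\mu$; the other case is
  dual.  Write $\psi = \xi(\psi_1,\dots,\psi_l)$, where the $\psi_i$
  are the maximal subformulae that begin with $\nu$.  They are closed,
  by alternation-freeness, and all binders of the context $\xi$ are
  $\mu$.  Let $\xi^n$ unroll every binder of $\xi$ exactly $n$ times,
  starting from $\kw{ff}$.  Since all operators commute with
  increasing unions, the meaning of $\xi^n(\psi_1,\dots,\psi_l)$
  increases to that of $\psi$.  For fixed $n$, its truth at an outcome
  depends on the truth of the $\psi_i$ at finitely many nodes.  So it
  commutes with the iterated limits for the $\psi_i$, which we pad to
  a common length.
\end{proof}

\begin{theorem}[Upper bounds]\label{thm:upper}
  Given $L$, $s$, a plain formula $\psi$ and a rational $p$:
  \begin{enumerate}
  \item[(a)] the problems $\kw{Pr}_{L,s}(\psi) > p$ and
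    $\kw{Pr}_{L,s}(\psi) \geq p$ are in $\Sigma^1_1$;
  \item[(b)] for formulae with no $\mu$ in the scope of a $\nu$, the
    problem $\kw{Pr}_{L,s}(\psi) > p$ is in $\Sigma^0_2$.
  \end{enumerate}
  Model checking arbitrary XPL state formulae is Turing reducible to a
  $\Sigma^1_1$-complete set.
\end{theorem}
\begin{proof}
  The probability of a fixed-point-free formula is a rational that can
  be computed from finitely many choices of $\gamma$.  By
  Lemma~\ref{lem:unroll}, we can therefore compute from the input an
  arithmetical formula in $\gamma$ that expresses $\PP^\gamma_s(\psi)
  > p$.  Quantifying $\gamma$ existentially gives a $\Sigma^1_1$
  sentence, and the set of true $\Sigma^1_1$ sentences is
  $\Sigma^1_1$.  Also, the value is at least $p$ iff it exceeds every
  rational below $p$.  This proves (a).

  In (b), the unrolling has two indices.  The probability of
  $\psi[n,m]$ is nondecreasing in $n$, nonincreasing in $m$, and
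  continuous in $\gamma$.  The space of schedulers is compact, so
  \[
    \sup_\gamma\sup_n\inf_m \PP^\gamma_s(\psi[n,m]) =
    \sup_n\inf_m v_{n,m},
    \qquad v_{n,m} = \max_\gamma \PP^\gamma_s(\psi[n,m]).
  \]
  The rationals $v_{n,m}$ are computable.  The value exceeds $p$ iff
  there are $n$ and a rational $p' > p$ such that $v_{n,m} \geq p'$
  for all $m$.

  For an arbitrary formula, evaluate an innermost $\kw{Pr}_{\bowtie
    p}\psi$ at each of the finitely many states, using (a).  Replace
  it by a fresh proposition, and repeat.
\end{proof}

\subsection{The Lower Bound}
\begin{theorem}[High undecidability]\label{thm:hard}
  From an index of a computable tree $T$, one can compute a finite
  PLTS $L$ and a state $s$ such that $\kw{Pr}_{L,s}(\Psi) = 1$ if $T$
  has an infinite branch, and $\kw{Pr}_{L,s}(\Psi) = 0$ otherwise.
\end{theorem}
\begin{proof}
  Take $M$ from Lemma~\ref{lem:mach}(a).  Add to $L_M$ a state $s$,
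  labeled only by $\id{rec}$, with a $\kw{d}$-transition to itself and
  a $\kw{t}_1$-transition to $H_0$.  An outcome from $s$ is an
  infinite path, with independent outcomes of $L_M$ attached to its
  nodes.  It satisfies $\Psi$ iff all of these do.  A scheduler
  controls each copy separately, so the probability of $\Psi$ is the
  product of its probabilities in the copies.

  If $T$ has an infinite branch, then by Theorem~\ref{thm:sim}, the
  $i$th factor can be made at least $1 - \epsilon 2^{-i}$, for any
  $\epsilon > 0$.  Otherwise, every factor is below $\frac12$.
\end{proof}

Together with Theorem~\ref{thm:upper}, this gives:

\begin{corollary}[Degree of model checking]
  Model checking is $\Sigma^1_1$-complete for each of the fixed
  formulae $\kw{Pr}_{>p}\Psi$ with $0 \leq p < 1$, and $\kw{Pr}_{\geq
    p}\Psi$ with $0 < p \leq 1$.  XPL model checking is Turing
  equivalent to a $\Sigma^1_1$-complete set.
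\end{corollary}

\subsection{Values and Schedulers}
\begin{theorem}[Values]\label{thm:values}
  For a real $r \in [0,1]$, the following are equivalent:
  \begin{enumerate}
  \item[(a)] $r$ is the value of a closed fuzzy formula in some finite
    PLTS with rational probabilities;
  \item[(b)] $r$ is the value of $\Psi$ in such a PLTS;
  \item[(c)] the left cut of $r$ is $\Sigma^1_1$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  Clearly (b) implies (a).  Assume (a).  In a fixed PLTS, each state
  subformula can be replaced by a proposition, so
  Theorem~\ref{thm:upper}(a) gives (c).  Assume (c).  If $r = 0$, take
  a single terminal state labeled $\id{hub}$.  Otherwise, choose
  $\theta$ with $2\theta < r$, and apply Lemma~\ref{lem:mach}(b) and
  Theorem~\ref{thm:sim}.
\end{proof}

\begin{example}[One system and one formula]
  Let $A \subseteq \{1,2,\dots\}$ be $\Sigma^1_1$-complete, and let $r
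  = \sum_{n \in A} 4^{-n}$.  A rational is below $r$ iff it is below
  the sum over some finite subset of $A$, so the left cut of $r$ is
  $\Sigma^1_1$.  Hence $r = \kw{Pr}_{L,s}(\Psi)$ for some $L$ and $s$.
  The set $A$ can be read off from the left cut, digit by digit.  So
  $\{p \mid s \models_L \kw{Pr}_{>p}\Psi\}$ is not hyperarithmetical,
  although both the system and the fuzzy formula are fixed.
\end{example}

\begin{theorem}[Schedulers]
  There are a finite PLTS $L$ and a state $s$ with
  $\kw{Pr}_{L,s}(\Psi) = 1$, such that $\PP^\gamma_s(\Psi) = 0$ for
  every hyperarithmetical scheduler $\gamma$.
\end{theorem}
\begin{proof}
  Apply Theorem~\ref{thm:hard} to a computable tree $T$ that has
  infinite branches, but no hyperarithmetical one.  Suppose that
  $\PP^\gamma_s(\Psi) > 0$.  Then $\Psi$ has probability at least
  $\frac12 = 2\theta$ in some copy of $L_M$, and
  Lemma~\ref{lem:sound} applies to that copy.

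  Its skeleton and its defects are computable from $\gamma$.  By
  Lemma~\ref{lem:unroll}, the potentials $\Phi(w)$ are uniformly
  arithmetical in $\gamma$.  In the proof of Lemma~\ref{lem:sound},
  always take the first child with the required properties.  The
  resulting recurrent run is arithmetical in $\gamma$, and it computes
  a branch of $T$.  So $\gamma$ is not hyperarithmetical.
\end{proof}

\subsection{PTTL and CTL}
The logic PTTL~\cite{bpmc} allows one CTL operator under each
probabilistic quantifier, and is encoded in XPL
in~\cite[Sect.~5.3]{xpl}.  That section also mentions the logic with
arbitrary CTL formulae as fuzzy formulae.  This extension is already
as hard as XPL.

\begin{corollary}[CTL]
  Theorem~\ref{thm:hard} holds with $\Psi$ replaced by a fixed CTL
  formula, over PLTSs without terminal states.
\end{corollary}
\begin{proof}
  In that theorem, all rewards are $1$, so the bit $o$ is always true.
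  Consider an outcome that satisfies $\kw{AG}\,\kw{AF}\,\id{rec}$ and
  has $\kw{Pass}(\kw{tt})$ at every hub.  By induction, every cell
  satisfies every approximant of $\kw{Pay}$.  So we may replace
  $\kw{Pay}$ by $\kw{tt}$ in $\Psi$.

  Give each terminal state the label $\id{rec}$ and a loop on a fresh
  action.  Then duplicate states so that a proposition $\id{in}_a$
  records that the last action was $a$.  Neither step changes the
  value.  We can now write $\overline{\psi}$ as $\neg\psi$, and
  $\diam{a}\psi$ as $\kw{EX}(\id{in}_a \land \psi)$.  On finite lists,
  which $\kw{AG}\,\kw{AF}\,\id{rec}$ guarantees, $\beta \W \alpha$ is
  equivalent to
  \[
    \alpha \lor \Big(\beta \land \kw{EX}\,\kw{E}\big[(\id{in}_{\kw{n}}
    \land \beta) \mathbin{\kw{U}} (\id{in}_{\kw{n}} \land
    \alpha)\big]\Big).
  \]
  The only remaining fixed points are those of $\kw{AG}$ and
  $\kw{AF}$.
\end{proof}

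\section{Discussion and Future Work}\label{sec:concl}
The closest earlier results prove undecidability.  Etessami and
Yannakakis~\cite{rmdp} showed that termination probabilities of
multi-exit RMDPs cannot even be approximated, and XPL inherits this
through the encoding in~\cite{xpl}.  Przyby{\l}ko and
Skrzypczak~\cite{branching} showed that the threshold problem is
undecidable for one-player stochastic branching games with regular
tree objectives.  This is essentially the model of PLTSs, and of the
ordered branching MDPs of~\cite{obmdp}.  We know of no earlier lower
bound beyond the arithmetical hierarchy in this setting, and of no
earlier characterization of the values.

On words, the corresponding qualitative problem is much easier.
Whether a probabilistic B\"uchi automaton accepts some word with
positive probability is decided at the second level of the
arithmetical hierarchy~\cite{pba}.  Our construction uses branching to
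run many copies of each configuration side by side.

High undecidability is known for PCTL.  Br\'azdil, Bro\v{z}ek, Forejt
and Ku\v{c}era~\cite{bbfk} proved it for strategy synthesis, and
Chodil and Ku\v{c}era~\cite{pctlsat} for satisfiability.  Both
simulate recurrent runs of counter machines, with counters represented
by probabilities, and we follow that plan.  The use of convexity to
make many successors agree also appears in~\cite{pctlsat}.  Those
proofs, however, use nested probabilistic quantifiers to impose exact
equations throughout the model.  Here there is a single quantifier, at
the root, and its answer has a gap from $0$ to $1$.
Lemmas~\ref{lem:race} and~\ref{lem:desc} take the place of the exact
equations.

Comparing small probabilities by a race between rare events goes back
to Freivalds~\cite{freivalds}.  It was used for undecidability by
Condon and Lipton~\cite{cl}, and by Gimbert and Oualhadj~\cite{go}.
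The new step is to let the race also select a child, uniformly within
the block that stops.  The next race up can then measure the cost of
that child, and the amplification repeats at every level.

Gorlin and Ramakrishnan ask how XPL relates to Mio's logic
pL$\mu^\odot$~\cite{indp}.  On finite rational systems, the values of
pL$\mu^\odot$ are nested fixed points of piecewise polynomial maps.
They are thus first-order definable over the reals, and algebraic.  By
Theorem~\ref{thm:values}, not even the single formula $\Psi$ has a
value-preserving translation into pL$\mu^\odot$, however one changes
the finite rational system.  The same theorem rules out such a
translation into RMDP termination.

Our formula combines one separable conjunct with one safety conjunct.
The latter is entangled, since the selection and the test read the
same subtrees in different ways.  We have not determined whether
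$\Sigma^1_1$-hardness persists for Boolean combinations of separable
formulae.  We have also not characterized the values in the fragment
of Theorem~\ref{thm:upper}(b).

\end{document}
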